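# Triangular Graphs and Balanced Cuts: What Is Special about Ten Classes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** To show that deep neural collapse is suboptimal, Súkeník, Lampert and Mondelli built by hand a low-rank ReLU network from the triangular graph. Gradient descent then found that same network with ten classes, but replaced its last hidden layer with six or fifteen. We ask what singles out ten, and what the last layer should be in general. For every $K=\binom r2\ge10$, every depth $L\ge3$ and an explicit range of weight decay, we prove that the triangular graph carries a local minimum of the deep unconstrained features model, enclosed by a barrier that does not depend on the width. Its last-layer neurons are balanced cuts of the complete graph, and they must form a weighted 4-design. This minimum coincides with the hand-made network when $K=10$. For every other $K=\binom r2\ge6$, one spare neuron lets that network escape to a lower loss.

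## 1 Introduction

Why would training rediscover a counterexample? Neural collapse [2] is the tendency of a trained classifier to map each class to one point and to place these points as symmetrically as possible. Its multi-layer version, deep neural collapse (DNC), is optimal in the deep unconstrained features model (DUFM) with two classes [3]. With more classes it can be beaten. The competitor in [1], called the strongly regular graph (SRG) solution, identifies the $K=\binom r2$ classes with the edges of a complete graph and has intermediate features of rank $r$.

The SRG solution was only designed to have a lower loss than DNC. Yet, with $K=10$, it appeared in [1] both in DUFM training and in ResNets trained on CIFAR-10 and MNIST. With $K=6$ and $K=15$, training found the same graph in the intermediate layers, but a different last hidden layer.

We show that the loss landscape has the same pattern. A last-layer neuron of the SRG solution splits the $r$ vertices into groups of sizes $r-2$ and $2$. We prove that the stable split has sizes $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$, for every $r\ge5$. The two agree at $r=5$, that is, at ten classes.

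The stability is strong. The loss grows quadratically with the distance between the Gram matrices of the features, uniformly over all widths. Hence it cannot be lowered by gradually splitting, merging or adding neurons without first being raised.

## 2 Related work

**Landscapes of unconstrained features models.** With one layer and the square loss, the landscape is benign [4]. Garrod and Keating [5] point out that [1] leaves local minimality unexamined, and show that DNC can have a positive semidefinite Hessian in a deep linear model. In [6], DNC is shown to be a local optimum of a deep linear max-margin problem. These results concern the collapsed solution and linear layers. Our minima have low rank, use the ReLU to restore full rank, and have about half of their last-layer pre-activations exactly at its kink.

**Local minima of wide networks.** Without regularization, suitable wide networks have connected sublevel sets [7]. Spurious minima can persist at large width [8, 9], but a flat path may lead from such a minimum to a saddle [8]. Theorem 3 excludes such paths. We borrow the description of weight decay through Gram matrices from Jacot et al. [10]. Testing optimality one neuron at a time is standard for shallow networks [11], and our final step follows the usual pattern of second-order sufficient conditions [12].

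## 3 Preliminaries

There are $K$ classes with $n$ samples each, $Y=I_K\otimes\mathbf 1_n^T$, and $\sigma$ is the ReLU. Unmarked matrix norms are Frobenius norms.

**Definition 1** ([1, 3]). The $L$-DUFM minimizes, over $\theta=(H_1,W_1,\dots,W_L)$,
$$\mathcal L(\theta)=\frac1{2Kn}\|W_LH_L-Y\|^2+\sum_{l=1}^L\frac{\lambda_{W_l}}2\|W_l\|^2+\frac{\lambda_{H_1}}2\|H_1\|^2,$$
where $H_{l+1}=\sigma(W_lH_l)$, the matrix $H_l$ has $d_l$ rows, and all regularization parameters are positive.

Put $\bar\lambda=\lambda_{H_1}\prod_l\lambda_{W_l}$ and $\gamma=K(n\bar\lambda)^{1/(L+1)}$. We say that DNC1 holds if all samples of a class have the same features in every layer.

**Gram matrices.** A *transversal* is a choice of one sample from each class. Let $\tilde M_l$ and $M_l$ be its $d_l\times K$ feature matrices before and after the ReLU. Its *Gram tuple* is
$$\mathcal G=\big(M_1^TM_1,\ \mathcal G_2,\dots,\mathcal G_L\big),\qquad \mathcal G_l=[\tilde M_l,M_l]^T[\tilde M_l,M_l].$$
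The size of $\mathcal G$ does not depend on the widths.

**Stars and cuts.** From now on $K=\binom r2$, and the classes are the edges $ab$ of the complete graph on $[r]$. Let $T\in\{0,1\}^{r\times K}$ be its incidence matrix, so that $(T^Tw)_{ab}=w_a+w_b$. The rows $t_a$ of $T$ are the *stars*, and $T^TT-2I$ is the adjacency matrix of the triangular graph. For $P\subset[r]$, put
$$s_P=2\cdot\mathbf 1_P-\mathbf 1,\qquad z_P=T^Ts_P,\qquad y_P=\sigma(z_P).$$
The *cut* $z_P$ equals $2$ on edges inside $P$, $0$ on crossing edges and $-2$ on the others.

A probability measure $\mu$ on the $m$-subsets of $[r]$ is a *weighted 4-design* if, for every $|U|\le4$, the probability $\mu\{P\supset U\}$ is the same as under the uniform measure.

## 4 Balanced cuts make the triangular graph stable

**Intuitive explanation.** The pre-activations of the last layer lie in the $r$-dimensional span of the stars. To fit the labels, the ReLU must create the other $K-r$ directions. A cut with $|P|=m$ puts an energy proportional to $m(m-1)(r-m)(r-m-1)$ into these directions, while its weight cost does not depend on $m$. This favors balanced cuts.

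**Definition 2.** Let $2\le m\le r-2$. An *$m$-cut solution* satisfies DNC1 and the following conditions.

- For $2\le l\le L-1$, the rows of $\tilde M_l$ are nonnegative multiples of stars, and $\tilde M_l^T\tilde M_l=\alpha_lT^TT$.
- The rows of $\tilde M_L$ are nonnegative multiples of cuts $z_P$ with $|P|=m$. The squared multipliers of $z_P$ sum to $\alpha_L\mu(P)$, where $\mu$ is a weighted 4-design.
- $H_1$ and the weights are optimal given these features, and the scales $\alpha_l$ minimize the loss.

The solution is *accurate* if $\|W_LM_L-I_K\|_{\rm op}\le1/8$.

The SRG solution of [1] is the case $m=r-2$. We call the case $m=\lceil r/2\rceil$ the *balanced cut (BC) solution*. Its loss $\mathcal L_{BC}$ and Gram tuple $\mathcal G^*$ do not depend on $\mu$. Every $m$-cut solution is accurate once $\gamma$ is small enough.

**Main result.** Let $\Delta(\theta)$ be the maximum of $\|\mathcal G-\mathcal G^*\|$ over all transversals.

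**Theorem 3.** *Let $r\ge5$ and $L\ge3$, and suppose that the BC solution is accurate. There are $c,\delta_0>0$, independent of the widths, such that*
$$\Delta(\theta)\le\delta_0\quad\Longrightarrow\quad\mathcal L(\theta)\ge\mathcal L_{BC}+c\,\Delta(\theta)^2 .$$
*Moreover, if $\Delta(\theta)=0$, then DNC1 holds and layers $2$, $L-1$ and $L$ are as in Definition 2. In particular, the last-layer neurons form a weighted 4-design of balanced cuts.*

Thus every BC solution is a local minimum, and any path from it to a lower loss must first climb by $c\delta_0^2$.

*Proof sketch.* We bound the loss from below by a smooth function of the Gram tuple. Its linear part is a sum over neurons, and two sharp inequalities show that every summand is nonnegative. The remaining danger is that all layers tilt their common row space together. The zeros of the stars and cuts are rigid enough that the only such tilt without a first-order cost is a rescaling of the classes. On the surviving directions, the Hessian is a sum of squares. The full proof is in Appendix A.1.

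## 5 The SRG solution is stable only for ten classes

Call a solution *stable* if no continuous path of non-increasing loss leads from it to a smaller loss.

**Theorem 4.** *Let $r\ge4$, $L\ge3$ and $d_L>K$. An accurate SRG solution is stable if and only if $K=10$.*

Ten classes are also special with respect to width. For many classes, the BC solution becomes a trap that is much better than DNC and much worse than the optimum.

**Proposition 5.** *Let $r\ge5$ and $L\ge3$.*

*(i) A nonzero BC solution can be built with $d_L\le K(K+1)/2$. It can be built with $d_L=K$ if and only if $K=10$.*

*(ii) Fix $L$, and let $K\to\infty$ with $\gamma\le1$. The BC solution is eventually accurate and, at all sufficiently large widths,*
$$\frac{\mathcal L_{BC}}{\mathcal L_{DNC}}=\Theta\Big(K^{\frac{1-L}{2(L+1)}}\Big),\qquad \frac{\min\mathcal L}{\mathcal L_{BC}}=O\Big(K^{\frac{1-L}{4(L+1)}}\Big).$$

Here $\mathcal L_{DNC}$ is the loss of the DNC solution of [1]. The bound proved there for the SRG solution has exponent $\frac{3-L}{2(L+1)}$. Both statements are proved in Appendix A.2.

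## 6 Comparison with reported experiments

For $K=10$ and $L=4$, accuracy holds whenever $n\bar\lambda\le5.5\cdot10^{-11}$ (Appendix A.2). The two settings of [1, Figure 2], in which the SRG structure was observed, have $n\bar\lambda=5.12\cdot10^{-11}$ and $n\bar\lambda\approx1.6\cdot10^{-11}$. Theorem 3 therefore covers the DUFM with those hyperparameters.

For $K=6$ and $K=15$, Theorem 4 gives a descent path that changes only the last hidden layer and the classifier. This agrees with the observations in [1, Appendix B.1]. For $K=15$, the BC solution uses all $20$ triples of vertices. We do not claim that the run reported there reached this particular minimum.

## 7 Conclusion

The triangular graph is a stable feature geometry of deep ReLU networks for all $r\ge5$, once its last layer is a design of balanced cuts. The counterexample of [1] has this last layer precisely at ten classes. Our results concern the landscape only. They do not give the probability of reaching these minima from a random initialization, decide global optimality at $K=10$, or identify a stable last layer for $K=6$.

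## A Proofs

### A.1 Balanced cuts make the triangular graph stable

**Normalization.** Partition the samples into $n$ transversals, one of which attains $\Delta(\theta)$. The loss is the average of $n$ losses with one sample per class and with $n\lambda_{H_1}$ in place of $\lambda_{H_1}$. Rescaling the $L+1$ matrices by constants with product one equalizes the regularization. It thus suffices to treat $n=1$ and $\mathcal L=\frac{\gamma}{2K}\Phi$, where
$$\Phi=\gamma^{-1}\|W_LM_L-I\|^2+\|M_1\|^2+\textstyle\sum_l\|W_l\|^2 .$$
Write $G_l=M_l^TM_l$ and $S_l=\tilde M_l^T\tilde M_l$. By ridge regression, the two terms containing $W_L$ have minimum $\operatorname{tr}(G_L+\gamma I)^{-1}$, and the residual is $I-W_LM_L=\gamma(G_L+\gamma I)^{-1}$.

For an $m$-cut solution, put $R=(G_L+\gamma I)^{-1}$. The variational form of the nuclear norm gives $G_1=(\alpha_2T^TT)^{1/2}$, and
$$\Phi=2\sqrt{\alpha_2}\,\|T\|_*+\sum_{l=2}^{L-1}\frac{r\alpha_{l+1}}{\alpha_l}+\operatorname{tr}R,\qquad G_L=\alpha_L\,\mathbb E\,y_Py_P^T. \tag{1}$$

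Let $V$ be the span of the stars. Let $\Pi_0,\Pi_1,\Pi_2$ project onto $\mathbb R\mathbf 1$, $V\cap\mathbf 1^\perp$ and $V^\perp$, and put $\Pi=\Pi_0+\Pi_1$. With $J$ an all-ones matrix,
$$TT^T=(r-2)I+J,\qquad \Pi_2=I-\frac{T^TT}{r-2}+\frac{2J}{(r-1)(r-2)} .$$
Every $K\times K$ matrix invariant under vertex permutations is a combination of the $\Pi_i$. Since $Ty_P=2(m-1)\mathbf 1_P$ and $\mathbf 1^Ty_P=m(m-1)$, the cut $z_P$ is a fixed linear function of $y_P$. The numbers $\kappa_i=|\Pi_iy_P|^2/r$ are
$$\kappa_0=\frac{2m^2(m-1)^2}{r^2(r-1)},\quad \kappa_1=\frac{4m(m-1)^2(r-m)}{r^2(r-2)},\quad \kappa_2=\frac{2m(m-1)(r-m)(r-m-1)}{r(r-1)(r-2)}. \tag{2}$$

The entries of $\mathbb E_\mu y_Py_P^T$ are $4\mu\{P\supset U\}$ with $2\le|U|\le4$. As $|P|=m$, they also determine these values for $|U|\le1$. So this matrix equals the uniform average exactly when $\mu$ is a weighted 4-design. Hence $G_L=\sum g_i\Pi_i$ with $g_i=\alpha_Lr\kappa_i/\operatorname{tr}\Pi_i$, and
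$$\frac{g_1}{g_2}=\frac{(m-1)(r-3)}{r-m-1},\qquad \frac{g_0}{g_1}=\frac{m(r-2)}{2(r-m)}. \tag{3}$$

Accuracy means $G_L\succeq7\gamma I$. It holds for small $\gamma$, because otherwise $\Phi>1/(8\gamma)$, whereas the minimum of (1) stays bounded as $\gamma\to0$. At a nonzero minimizer of (1), differentiating in $\log\alpha_l$ gives
$$\nu:=\sqrt{\alpha_2}\,\|T\|_*=r\alpha_{l+1}/\alpha_l=\operatorname{tr}(G_LR^2)=\alpha_L\,y_P^TR^2y_P. \tag{4}$$
Finally, put $Q=(g_2+\gamma)^2R^2=\eta_0\Pi_0+\eta_1\Pi_1+\Pi_2$ and $\kappa=y_P^TQy_P/r$.

**Two neuron-wise functions.** For the rest of this subsection, $m=\lceil r/2\rceil$, $r\ge5$, and the BC solution is accurate. For $z\in\mathbb R^K$, write $y=\sigma(z)$ and $x=\sigma(-z)$. Define
$$A_\beta=I+\frac{\beta}{r-2}\Big(I-\frac J{r-1}\Big),\qquad f_{\beta,\beta'}(z)=z^TA_\beta z-y^TA_{\beta'}y .$$
The eigenvalues of $A_\beta$ are $1-\beta/2$ on $\mathbf 1$ and $1+\beta/(r-2)$ on $\mathbf 1^\perp$. Moreover,
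$$TA_\beta T^T=(r-1)I+(1-\beta)(J-I),\qquad f_{\beta,\beta}(z)=x^TA_\beta x+\frac{2\beta(\mathbf 1^Tx)(\mathbf 1^Ty)}{(r-1)(r-2)}. \tag{5}$$

Let $\Gamma_P$ equal $\frac r{m(m-1)}$ on edges inside $P$, $-\frac1m$ on crossing edges and $0$ elsewhere. Then $T\Gamma_P=s_P$, and $\Gamma_P=\xi y_P-\frac1mT^T\mathbf 1_P$ with $\xi=\frac{r+2m-2}{2m(m-1)}$. Therefore $\Gamma_P=(T^TT)^+z_P+\xi\Pi_2y_P$. Define
$$f_{\rm cut}(z)=z^T(T^TT)^+z+2\xi z^T\Pi_2y-y^TQy/\kappa .$$

For a star or cut $u$, let $h^u$ be the restriction of a vector $h$ to the coordinates where $u$ vanishes. The auxiliary Lemmas 6–9 follow the main proof.

**Proof of Theorem 3.**

**Step 1: A smooth lower bound.** Fix a small $\epsilon>0$. Suppose that $z=M_l^Tw$ and $b\in V^\perp$. The least-norm formula for the system $z+\epsilon b=M_l^Tw+\sqrt\epsilon\,\Pi_2(\sqrt\epsilon\, b)$ gives, for $G_l$ near $G_l^*$,
$$|w|^2\ge(z+\epsilon b)^T(G_l+\epsilon\Pi_2)^{-1}(z+\epsilon b)-\epsilon|b|^2 .$$
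Let $\chi_l$ be the sum of the right side over the rows $z$ of $\tilde M_{l+1}$. We take $b=0$ for $l<L-1$, and $b=\xi\Pi_2\sigma(z)/\alpha_{L-1}$ for $l=L-1$. Then $\chi_l\le\|W_l\|^2$, and $\chi_l$ is a smooth function of $\mathcal G$ near $\mathcal G^*$.

For a diagonal $D$, let $\mathcal G^D$ be the Gram tuple obtained by replacing $M_1$ with $M_1e^{-D}$. This multiplies every feature matrix by $e^{-D}$. Hence
$$\Phi\ge\Psi(D,\mathcal G^D),\qquad \Psi(D,\mathcal G):=\operatorname{tr}(e^{2D}G_1)+\sum_{l=1}^{L-1}\chi_l(\mathcal G)+\operatorname{tr}(e^DG_Le^D+\gamma I)^{-1}. \tag{6}$$
At $(0,\mathcal G^*)$, the function $\Psi$ equals the BC value $\Phi^*$. Its derivative in $D$ vanishes there, because $G_1^*$ and $G_L^*R^2$ both have constant diagonal $\nu/K$.

**Step 2: The linear term is a sum of penalties.** Let $\ell$ be the derivative of $\Psi$ in $\mathcal G$ at $(0,\mathcal G^*)$. On the Gram tuple of a network,
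$$\ell(\mathcal G)=\|M_1\Pi_2\|^2+\sum_{l=2}^L\ \sum_{z\text{ row of }\tilde M_l}\pi_l(z),\qquad \pi_l(z)=f_l(z)+\epsilon^{-1}|\Pi_2z|^2 .$$
By (4), $f_L=f_{\rm cut}/\alpha_{L-1}$. For $l<L$, we have $f_l(z)=z^T(G^*_{l-1})^+z-y^TB_ly$, where
$$B_l=\frac{\nu}{r\alpha_l}(T^TT)^+\quad(l<L-1),\qquad B_{L-1}=\frac{\nu}{r\alpha_{L-1}}\,\mathbb E\,\Gamma_P\Gamma_P^T .$$

Put $c_l=\nu/(r(r-1)\alpha_l)$. By (4) and (5), $(G_{l-1}^*)^+=c_l\Pi A_{\beta_l}\Pi$, with $\beta_l=1$ for $l\ge3$. For $l=2$ we have $0<\beta_2<1$, since the ratio of the two eigenvalues of $(TT^T)^{1/2}$ lies strictly between those for $I$ and $TT^T$. Likewise $\Pi B_l\Pi=c_l\Pi A_{\beta_l'}\Pi$, with $\beta'_l=1$ for $l<L-1$. Computing $\mathbb E\,s_Ps_P^T$ gives $\beta'_{L-1}=2-(2m-r)^2/r\in(1,2]$.

We claim that $B_l\preceq c_lA_{\beta_l'}$. This is clear for $l<L-1$. For $l=L-1$, we need the eigenvalue of $\mathbb E\,\Gamma_P\Gamma_P^T$ on $V^\perp$ to be at most its eigenvalue on $V\cap\mathbf 1^\perp$. It suffices that
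$$|\Gamma_P|^2\le\frac{K-1}{r-1}|\Pi_1\Gamma_P|^2,\quad\text{that is,}\quad \frac{r^2}{2m(m-1)}+\frac{r-m}m\le\frac{2(r+1)m(r-m)}{r(r-1)} .$$
For $r=5$ this reads $2.75\le3.6$. For $r\ge6$, the number $4$ separates the two sides.

Consequently $f_l\ge c_lf_{\beta_l,\beta'_l}-C|\Pi_2z|^2$, with $C$ independent of $\epsilon$ and with equality on $V$. Apply (5) in layers $2<l<L-1$, and Lemmas 7–9 in the other layers. For small $\epsilon$, we obtain $\ell(\mathcal G^*)=0$ and
$$|\Pi_2z|^2\le C\pi_l(z)\quad(l\le L),\qquad |z||\sigma(-z)|\le C\pi_l(z)\quad(l\le L-1). \tag{7}$$
In layers $2$, $L-1$ and $L$, each row is either *far*, meaning that $|z|^2\le C\pi_l(z)$, or is *near* some $u$. Here $u$ is a star for $l<L$ and a balanced cut for $l=L$. A near row satisfies, for some $0\le\tau_z\le C|z|$,
$$|z||z^u|\le C\pi_l(z),\qquad |z-\tau_zu|\le C(|z^u|+|\Pi_2z|). \tag{8}$$

If $\mathcal G=\mathcal G^*$, then $\Phi\ge\Phi^*$ by (6), and all penalties vanish. So the rows in these three layers are multiples of stars or of balanced cuts, and $G_L=G_L^*$ forces the design property. For general $n$, note that $G_1^*$ annihilates $e_{ab}-e_{ab'}-e_{a'b}+e_{a'b'}\in V^\perp$. If $\Delta=0$, each sample of class $ab$ is therefore determined by fixed samples of three other classes. This gives DNC1 and proves the last assertion of the theorem.

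**Step 3: A hypothetical descent direction.** Suppose that the growth bound fails. Then there is a sequence of networks, of arbitrary widths, with $0<\delta=\|\mathcal G-\mathcal G^*\|\to0$ and $\Phi\le\Phi^*+o(\delta^2)$. Along a subsequence, $(\mathcal G-\mathcal G^*)/\delta\to\dot{\mathcal G}\ne0$. For each fixed diagonal $D$, the quotient $(\mathcal G^{\delta D}-\mathcal G^*)/\delta$ also has a limit $\dot{\mathcal G}^D$. Taylor expansion of (6), together with $\ell\ge0$ on Gram tuples, gives
$$\ell(\mathcal G^{\delta D})=O(\delta^2),\qquad \Psi''[(D,\dot{\mathcal G}^D)]\le0, \tag{9}$$
where $\Psi''$ is the Hessian form at $(0,\mathcal G^*)$. Steps 4 and 5 use (9) with $D=0$.

**Step 4: All layers tilt together.** For $l\le L-1$, least squares gives
$$M_l\Pi_2=M_lX_l^T+E_l,\qquad X_l=\Pi_2G_l\Pi(\Pi G_l\Pi)^+,$$
with $E_l$ orthogonal to the column space of $M_l\Pi$. The quotients $X_l/\delta$ converge. By (7) and (9), $\|E_l\|\le\|M_l\Pi_2\|=O(\delta)$.

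Split $W_l=W_l^\parallel+W_l^\perp$ according to that column space. Then $\|W_l^\parallel\|^2=\operatorname{tr}(S_{l+1}(\Pi G_l\Pi)^+)\to\nu$. As $\Phi\le\Phi^*+o(1)$, it follows that $\|W_l^\perp\|\to0$. Thus $\|W_lE_l\|=\|W_l^\perp E_l\|=o(\delta)$, which says that the rows of $\tilde M_{l+1}$ satisfy $\sum|\Pi_2z-X_lz|^2=o(\delta^2)$.

In particular, $\Pi_2S_{l+1}\Pi=X_lS_{l+1}\Pi+o(\delta)$. For $l+1\le L-1$, (7) gives $G_{l+1}=S_{l+1}+O(\delta^2)$, so $X_{l+1}=X_l+o(\delta)$. Hence there is a single matrix $X=\Pi_2X\Pi$ with
$$\Pi_2\dot G_l=XG_l^*\quad(l\le L-1),\qquad \sum_{z\text{ row of }\tilde M_l}|\Pi_2z-\delta Xz|^2=o(\delta^2)\quad(l\ge2). \tag{10}$$

**Step 5: The tilt is a rescaling of the classes.** In layers $2$ and $L$, pass to a subsequence along which $\sum_{z\text{ near }u}\tau_z^2\to\omega_u$. By (7)–(9), $G_l^*=\sum_u\omega_u\sigma(u)\sigma(u)^T$. So every star has weight $\alpha_2$, and the weights of the cuts are $\alpha_L$ times a weighted 4-design.

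Let $\omega_u>0$, and let $\zeta\in V^\perp$ be supported on the zeros of $u$. By (8), $\sum_{z\text{ near }u}\tau_z\zeta^Tz=O(\delta^2)$. By (10), the same sum is $\delta\omega_u\zeta^TXu+o(\delta)$. Therefore $\zeta^TXu=0$.

For stars, this means that $Xt_a=\Pi_2v_a$ for some $v_a$ supported on the star of $a$. Put $\phi_{ab}=v_a(ab)-v_b(ab)$. Given distinct $a,a',b,b'$, the design property provides a set $P$ of positive weight that contains $a,a'$ and avoids $b,b'$. Taking $u=z_P$ and $\zeta=e_{ab}-e_{ab'}-e_{a'b}+e_{a'b'}$ gives
$$\phi_{ab}-\phi_{ab'}-\phi_{a'b}+\phi_{a'b'}=0 .$$
So the alternating function $\phi_{aa'}+\phi_{a'b}+\phi_{ba}$ of three vertices is unchanged when one of them is replaced by a fourth. Three such replacements transpose two arguments, so this function is zero. It follows that $\phi_{ab}=\psi_a-\psi_b$ for some $\psi\in\mathbb R^r$.

The number $v_a(ab)-\psi_a$ is then symmetric in $a,b$. Let $D$ be the diagonal matrix of these numbers. Then $v_a=Dt_a+\psi_at_a$, and so $X=\Pi_2D\Pi$.

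**Step 6: The Hessian is a sum of squares.** Fix this $D$. By (10), $\Pi_2\dot G^D_l=0$ for $l\le L-1$, and the rescaled rows $\hat z=e^{-\delta D}z$ satisfy $\sum|\Pi_2\hat z|^2=o(\delta^2)$. Apply (7)–(9) to the rescaled network. Each of the following changes alters its Gram tuple by only $o(\delta)$: replacing near rows by $\tau_{\hat z}u$, replacing far rows by $0$, and replacing rows of the middle layers by their positive parts.

Thus $\dot{\mathcal G}^D$ lies in the linear space $\mathcal F$ of tuples of the following form.

- For $l\le L-1$, all blocks of layer $l$ equal $T^TC_lT$ with $C_l$ symmetric, and $C_2$, $C_{L-1}$ are diagonal.
- $\mathcal G_L=\sum_{|P|=m}\omega_P\binom{z_P}{y_P}\binom{z_P}{y_P}^T$ with real coefficients $\omega_P$.

The functional $\ell$ vanishes on $\mathcal F$. Put $C_L=(\sum\omega_P)I$. Since $s_P^TC_{L-1}^{-1}s_P=\operatorname{tr}C_{L-1}^{-1}$, on $\mathcal F$ we have
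$$\Psi=\operatorname{tr}(C_1Te^{2D}T^T)+\sum_{l=1}^{L-1}\operatorname{tr}(C_{l+1}C_l^{-1})+\operatorname{tr}(e^DG_Le^D+\gamma I)^{-1}.$$
The first derivative vanishes, so we may compute $\Psi''$ along any curve in this space with velocity $(D,\dot{\mathcal G}^D)$. Writing $F_l=(C_l^*)^{1/2}$, choose
$$D(t)=tD,\qquad C_l(t)=F_le^{t\Lambda_l}F_l,\qquad \omega(t)=e^{t\vartheta}(\omega^*+t\omega'),$$
where the $\Lambda_l$ are symmetric, $\sum\omega'_P=0$ and $\Lambda_L=\vartheta I$. Put
$$\bar D=D+\tfrac\vartheta2I,\qquad H=\textstyle\sum\omega'_Py_Py_P^T,\qquad Z=H+\bar DG_L^*+G_L^*\bar D.$$
Along the curve,
$$e^{tD}G_L(t)e^{tD}=G_L^*+tZ+t^2\Big(\bar DZ+Z\bar D-\bar DG_L^*\bar D-\tfrac12(\bar D^2G_L^*+G_L^*\bar D^2)\Big)+O(t^3).$$
Expanding the inverse and completing the square gives
$$\begin{aligned}\Psi''={}&\|\Lambda_1F_1T+2F_1TD\|^2+\sum_{l=1}^{L-1}\|\Lambda_{l+1}F_{l+1}F_l^{-1}-F_{l+1}F_l^{-1}\Lambda_l\|^2\\&+2\|R^{1/2}ZR-R^{-1/2}\bar DR\|^2+2\operatorname{tr}\big(R^2(G_L^*-\gamma I)\bar D^2\big).\end{aligned}$$
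As $G_L^*\succ\gamma I$, (9) forces every term to vanish. We get in turn $\bar D=0$, $H=0$ and $\Lambda_l=\vartheta I$ for all $l$. Since $z_P$ is a linear function of $y_P$, this gives $\dot{\mathcal G}^D=\vartheta\mathcal G^*$. But $D=-\frac\vartheta2I$ gives $\dot{\mathcal G}^D=\dot{\mathcal G}+\vartheta\mathcal G^*$. Hence $\dot{\mathcal G}=0$, a contradiction. ∎

**Auxiliary lemmas.** A *ternary* vector is a nonzero $v=\mathbf 1_P-\mathbf 1_N$ with $P,N\subset[r]$ disjoint. Put $p=|P|$, $q=|N|$ and $k=p+q$. For $z=T^Tv$ and $a\in P$, counting edges gives
$$\mathbf 1^Ty=p(r-1-q),\qquad t_a^Ty=t_a^Tz=r-2+p-q,\qquad |y|^2=p(r-2+p-q).$$
The formulas for $x$ follow by exchanging $p$ and $q$. Since $\Pi_2y=\Pi_2x$,
$$E:=|\Pi_2y|^2=y^T\Pi_2x=\frac{2(\mathbf 1^Tx)(\mathbf 1^Ty)-(r-1)pq(r-k)}{(r-1)(r-2)}=\frac{pq\,[(r-1)(r-2-k)+2pq]}{(r-1)(r-2)}. \tag{11}$$

**Lemma 6.** *Let $A,B$ be symmetric matrices invariant under vertex permutations, and let*
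$$F(w,w')=w^TTAT^Tw'-\sigma(T^Tw)^TB\,\sigma(T^Tw').$$
*Suppose that $F(v,v)$, $F(e_a,v)$ and $F(-e_b,v)$ are nonnegative for every ternary $v$, every $a\in P$ and every $b\in N$. Then $F(w,w)\ge0$ for all $w$. Equality requires $F(v^t,v^t)=0$ for all the level vectors $v^t=\operatorname{sign}(w)\mathbf 1_{\{|w|>t\}}$.*

*Proof.* We have $w=\int_0^\infty v^t\,dt$. For a fixed edge, $v^t_a+v^t_b$ never takes both signs as $t$ varies. Hence $\sigma(T^Tw)=\int\sigma(T^Tv^t)\,dt$ and $F(w,w)=\iint F(v^t,v^{t'})\,dt\,dt'$.

It remains to show that $F(v',v)\ge0$ when $P'\subset P$ and $N'\subset N$. We have $\sigma(T^Tv')=\sum_{a\in P'}t_a-\mathbf 1_{P'\times N'}$. By symmetry, $F(v',v)$ is therefore a function of $(p',q')\in[0,p]\times[0,q]$ that is affine in each variable. Its corner values are $0$, $pF(e_a,v)$, $qF(-e_b,v)$ and $F(v,v)$, all of which are nonnegative. ∎

Let $f$ be a quadratic form in $(z,\sigma(z))$, and let $\mathcal U$ be the set of stars or the set of balanced cuts. Call $f$ *sharp at $\mathcal U$* if two conditions hold.

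- $f\ge0$ on $V$, with equality exactly on the rays $\mathbb R_+u$, $u\in\mathcal U$.
- For some $c>0$, the directional derivatives satisfy $f'(u;h)\ge c|h^u|$ for all $u\in\mathcal U$ and $h\in\mathbb R^K$.

**Lemma 7.** *For $0<\beta<\beta'\le2$, the function $f_{\beta,\beta'}$ is sharp at the stars.*

*Proof.* We have
$$f_{\beta,\beta'}=(1-\tfrac{\beta'}2)f_{0,0}+\tfrac\beta2f_{2,2}+\tfrac{\beta'-\beta}2f_{0,2}.$$
By (5), the first two terms are nonnegative and vanish at the stars. For $f_{0,2}$, apply Lemma 6 with $A=I$ and $B=A_2$. Here $F(e_a,v)=\frac2{r-2}(\mathbf 1-t_a)^Ty\ge0$ and $F(-e_b,v)=t_b^Tx\ge0$. Moreover,
$$F(v,v)=|x|^2-\frac{2\Omega}{r-2},\qquad \Omega=|y|^2-\frac{(\mathbf 1^Ty)^2}{r-1}.$$

- If $q\ge2$, then $|x|^2\ge4$, while $|y|^2\le2\cdot\mathbf 1^Ty$ gives $\Omega\le r-1$. So $F(v,v)>0$.
- If $q=1$, then $\Omega=p\,[r-3-p(r-4+\frac1{r-1})]$. This is negative for $p\ge2$. For $p\le1$ we have $\Omega<1$ and $|x|^2\ge3$. Again $F(v,v)>0$.
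- If $q=0$, then $F(v,v)=2p(p-1)$.

Thus equality holds only on the rays of the stars. Finally, $A_\beta t_a$ equals $1$ on the star and $-\beta/(r-2)$ off it, so
$$f'_{\beta,\beta'}(t_a;h)=\frac2{r-2}\sum_{e\not\ni a}\big(\beta'\sigma(h_e)-\beta h_e\big)\ge c|h^{t_a}|.\qquad∎$$

**Lemma 8.** *The function $f_{\rm cut}$ is sharp at the balanced cuts.*

*Proof.* For $z=T^Tw$ we have $\kappa f_{\rm cut}(z)=\kappa|w|^2-y^TQy$. We apply Lemma 6 with $A=\kappa(T^TT)^+$ and $B=Q$. Put $j_r=7r-6$ for odd $r$, and $j_r=7r-20$ for even $r$. Accuracy, (2) and (3) give
$$\eta_1\le(8/j_r)^2,\qquad \eta_0\le(22/43)^2\eta_1<\tfrac38\eta_1,\qquad \kappa_1\ge\tfrac{r-2}4,\qquad\kappa_2\ge\tfrac{r-2}8 .$$

*Mixed terms.* Clearly $F(-e_b,v)=\kappa>0$. For $a\in P$, using $\eta_0\le\eta_1/2$,
$$t_a^TQy\le\eta_1\Big(t_a^Ty-\frac{\mathbf 1^Ty}r\Big)=\eta_1\Big(r-2-q+\frac{p(1+q)}r\Big)\le\eta_1(r-1)<\kappa. \tag{12}$$
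The last step follows from $\eta_1(r-1)<(r-2)/8$ when $r\ne6$. For $r=6$, it follows from $(\kappa_0,\kappa_1,\kappa_2)=(0.4,1,0.6)$ and $\eta_1<0.15$. So $F(e_a,v)>0$.

*Diagonal terms.* We must show that $y^TQy<\kappa k$ unless $(p,q)=(m,r-m)$. For odd $r$ and $(p,q)=(m-1,m)$, this follows from (2): the value of $\kappa_2$ is unchanged, while $\kappa_0$ and $\kappa_1$ decrease. Set these cases aside.

The matrix $\bar A=\frac{r-2}{r-1}A_1$ is the identity on $\mathbf 1^\perp$ and has eigenvalue at least $3/8$ on $\mathbf 1$. By (5) and (11),
$$y^T\bar Ay=(r-2)k-x^T\bar Ax-\frac{2(\mathbf 1^Tx)(\mathbf 1^Ty)}{(r-1)^2}\le(r-2)k-E-\tfrac34E .$$
Hence $y^TQy\le E+\eta_1\big((r-2)k-\frac{11}4E\big)$. It is therefore enough that
$$\kappa_2-\frac Ek>\rho:=\frac{r-2-\frac{11}4\kappa_2-\kappa_1}{\eta_1^{-1}-\frac{11}4}. \tag{13}$$

Suppose that $k\le r-1$, and put $i=r-1-k$. Using $pq\le k^2/4$ and $ki\le(r-1)(r-3)$ in (11),
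$$\frac Ek\le\frac{k\,[(r-1)(r-3)+i^2]}{8(r-1)(r-2)}\le\frac{(r-1)(r-3)}{8(r-2)} .$$
The left side of (13) is then at least $\frac{(r-1)(r-3)}{8r(r-2)}\ge\frac1{15}$ for odd $r$, and at least $\frac{r^2-3r+3}{8(r-1)(r-2)}>\frac18$ for even $r$. If instead $k=r$, then $|p-q|\ge2$, and (2) shows that it is at least $\frac1{r-1}$.

For $r=5,7,8$, substitution gives $\rho<0.06$, $\rho<0.06$ and $\rho<0.123$, respectively. For $r\ge9$, we have $\rho\le26(r-2)/(j_r^2-176)$. This is below $\frac1{r-1}$, and below $\frac1{15}$ when $r$ is odd. So (13) holds for all $r\ne6$.

For $r=6$ we have $\rho<0.29$. By (11), $E/k\le0.3$ unless $(p,q)$ is one of $(2,2)$, $(3,2)$, $(2,3)$, $(4,2)$, $(2,4)$. In these five cases, the triple $(|\Pi_iy|^2/k)_{i=0,1,2}$ is entrywise at most $(1.6,\,2,\,0.42)$. Thus
$$y^TQy/k-\kappa\le1.2\eta_0+\eta_1-0.18\le1.2(8/43)^2+(8/22)^2-0.18<0 .$$
Lemma 6 now gives the first condition of sharpness.

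*Derivative.* The vector $g=Qy_P/\kappa$ is constant on each of the three types of edges. Since $g^Ty_P=r$, it agrees with $\Gamma_P$ inside $P$. By (12), $t_a^Tg<1=t_a^T\Gamma_P$ for $a\in P$. Its value on crossing edges is therefore $-g_\times$ with $g_\times>1/m$. Hence
$$f'_{\rm cut}(z_P;h)=2\Gamma_P^Th-2g^T\sigma'(z_P;h)=2\sum_{e\text{ crossing}}\Big(g_\times\sigma(h_e)-\frac{h_e}m\Big)\ge c|h^{z_P}|.\qquad∎$$

**Lemma 9.** *Let $f$ be sharp at $\mathcal U$, and let $\pi(z)=f(z)+\epsilon^{-1}|\Pi_2z|^2$ with $\epsilon$ small. Then $|\Pi_2z|^2\le C\pi(z)$ for all $z$. Moreover, either $|z|^2\le C\pi(z)$, or there is $u\in\mathcal U$ such that (8) holds and $z$ has the signs of $u$ on the support of $u$.*

*Proof.* If $h=T^Tw$ and $h^u=0$, then $h\in\mathbb Ru$. Indeed, for $u=t_a$ the equations $w_b+w_{b'}=0$ with $b,b'\ne a$ force $w\in\mathbb Re_a$. For $u=z_P$, the equations on the crossing edges force $w\in\mathbb Rs_P$. Consequently $|h|\le C(|h^u|+|\Pi_2h|)$ for all $h\perp u$. For small $h\perp u$, sharpness then gives
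$$f(u+h)\ge c|h^u|-C|h|^2\ge\tfrac c2|h^u|-C'|\Pi_2h|^2 .$$
By homogeneity, this proves the claims for $z=\tau_z(u+h)$, that is, on an open cone around each ray.

The rest of the unit sphere is compact, and $f>0$ on its intersection with $V$. So $\pi$ is bounded below there by a positive constant when $\epsilon$ is small. ∎

### A.2 The SRG solution is stable only for ten classes

**Proof of Theorem 4.** For $r=5$, apply Theorem 3. Now let $r\ne5$. Along the whole path we preserve DNC1 and keep $W_L$ equal to the ridge solution.

Since $d_L>K$, either a row of $W_{L-1}$ is zero, or two rows are positive multiples of each other. In the second case, move the squared multiplier of one row continuously to the other. This preserves $\|W_{L-1}\|$ and $G_L$, and it frees a neuron.

Give the free neuron the pre-activation $\sqrt t\,T^Tw$, with $w\in\{\pm1\}^r$ and least-norm weights, and put $y=\sigma(T^Tw)$. By (4), with $|P|=r-2$,
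$$\frac{d\Phi}{dt}\Big|_{t=0}=\frac r{\alpha_{L-1}}-y^TR^2y=y_P^TR^2y_P-y^TR^2y .$$
For $r=4$, the matrix $R$ is scalar, and $w=\mathbf 1$ makes this negative. For $r\ge6$, accuracy and (3) give $\eta_0\le\eta_1\le(8/7)^2(r-3)^{-4}$. Hence
$$y_P^TQy_P\le\frac{4(r-3)}{r-1}+2\eta_1(r-2)(r-3)<\frac{4(r-3)}{r-1}+0.4 .$$
A balanced $w$ has $y^TQy\ge|\Pi_2y|^2$, which is $3.6$ for $r=6$ and at least $4.8$ for $r\ge7$. The derivative is again negative. ∎

**Proof of Proposition 5.** (i) The upper bound is Carathéodory's theorem for the cone generated by the matrices $y_Py_P^T$. For $r\le7$ we have $m\le4$, so the design must use all $m$-sets. There are $10$, $20$ and $35$ of them for $K=10$, $15$ and $21$.

Let $r\ge8$, and suppose that $d_L=K$. Then $M_L$ is invertible and $M_LG_L^{-1}M_L^T=I$. Since $y_P^TG_L^{-1}y_P$ does not depend on $P$, the $K$ blocks have equal weights. They therefore form an ordinary 4-design with $\binom r2$ blocks and $4\le m\le r-4$. By the classification of tight 4-designs [13], such a design has $r=23$ and $m\in\{7,16\}$. This contradicts $m=\lceil r/2\rceil$.

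(ii) For fixed $\alpha_L$, the AM–GM inequality reduces (1) to
$$\Phi=L\big(\alpha_Lr^{L-2}\|T\|_*^2\big)^{1/L}+\operatorname{tr}R. \tag{14}$$
As $\|T\|_*^2\asymp r^3$ and $g_2\asymp\alpha_L$, this is of order $(\alpha_Lr^{L+1})^{1/L}+K/(\alpha_L+\gamma)$. So the minimizer has $\alpha_L\asymp r^{(L-1)/(L+1)}$, which gives accuracy, and $\Phi^*\asymp K^{(L+3)/(2(L+1))}$. The DNC value from [1] is $K\min_{t\ge0}\big(Lt+(t^L+\gamma)^{-1}\big)\asymp K$. This proves the first estimate.

For the second, label the classes by distinct 4-subsets $U$ of $[r']$, where $r'=O(K^{1/4})$. Let $M_1$ be the incidence matrix and $W_1=\dots=W_{L-2}=I_{r'}$. Let the rows of $W_{L-1}$ be all the vectors $2^{-r'/2}s$ with $s\in\{\pm1\}^{r'}$.

The degree-four Fourier component of $\sigma(\sum_{a\in U}s_a)$ is $-\frac14\prod_{a\in U}s_a$, so $G_L\succeq I/16$. The labels can thus be fitted exactly with $\|W_L\|^2\le16K$. Balancing the norms gives $\Phi\le(L+1)(64K^2r'^{\,L-1})^{1/(L+1)}$, as required. ∎

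**The range in Section 6.** Let $r=5$, $L=4$ and $\tau=\gamma/g_2$. The eigenvalues $x_i$ of $G_L/g_2$ are $9,4,1$, with multiplicities $1,4,5$. Then (14) reads
$$\gamma\Phi=4(A/\tau)^{1/4}+\sum_i\frac{\tau}{x_i+\tau},\qquad A=62.5\,(\sqrt8+4\sqrt3)^2\,10^5\,n\bar\lambda .$$
If $n\bar\lambda\le5.5\cdot10^{-11}$, then $(7A)^{1/4}<0.692$. On $[1/7,7]$, the sum $\sum_ix_i\tau/(x_i+\tau)^2$ is at least its value at $1/7$, which exceeds $0.695$. So $\gamma\Phi$ increases on this interval. It is below $4$ at $\tau=1/7$ and above $4$ for $\tau\ge7$. Every minimizer therefore has $\tau\le1/7$, which is accuracy.
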